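# Optimal Decay Exponents for Robust Output Regulation of Uncertain Linear Periodic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain linear periodic system has a finite-dimensional internal model exactly when its error-zeroing mappings span a finite-dimensional space. Zha and Zhang call this condition finite linear parameterization, and they show that one affine parameter can violate it. We study how fast the error can then decay if the regulator may be infinite-dimensional.

We treat smooth, periodic, single-input single-output, minimum-phase plants of relative degree $r$. All linear regulators with bounded input and output maps and a uniformly stable closed loop are admitted. Decay is measured from a zero regulator state, uniformly over the initial time, the other initial states and the uncertainty.

We prove that decay as $t^{-\alpha}$ with $\alpha>1+1/r$ forces finite linear parameterization, whereas every $\alpha<1$ is always achievable. The possible optimal exponents form exactly the set $[1,1+1/r]\cup\{\infty\}$. A time-varying uncertainty in the high-frequency gain that is visible in the error-zeroing input gives the exponent $1$. One constant uncertainty in the zero dynamics can give any value in the interval.

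## 1 Introduction

Output regulation asks for a feedback that removes the effect of exogenous signals from a regulated error. For time-invariant systems, the internal model principle [1] provides a robust finite-dimensional regulator with exponential convergence. Zhang and Serrani [2, 3] extended this theory to periodic systems under immersion conditions.

Zha and Zhang [4] showed that some such condition is unavoidable. A finite-dimensional internal model exists if and only if the error-zeroing mapping admits a *finite linear parameterization*. They identified the high-frequency gain and the zero dynamics as two sources of its failure, which they call dimension explosion. For exact regulation in that case they suggest nonlinear or infinite-dimensional regulators, and they pursue the nonlinear route in [5].

Infinite-dimensional regulators have a long history. A repetitive controller with an exact model of all periodic signals cannot be exponentially stabilized around a strictly proper plant [6]. Paunonen constructed infinite-dimensional regulators for periodic systems by lifting [7]. For time-invariant systems, he derived nonuniform decay rates from resolvent estimates [8, 9]. Astolfi, Praly and Marconi [10] used banks of oscillators for minimum-phase plants.

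These results concern regulators that contain a prescribed model. They do not say what the best regulator can do for one given uncertain plant, whose error-zeroing inputs may be a one-parameter analytic family. This paper addresses that question under the assumptions of Section 2. The contributions are as follows.

1. We extend the impossibility result of [4], for periodic plants, to regulators of any dimension. These need not be periodic or based on an internal model. If the error envelope belongs to $L^{r/(r+1)}$, then finite linear parameterization holds. For the high-frequency-gain mechanism, even an integrable envelope is impossible.
2. For every plant in the class and every $\alpha<1$, we construct a time-invariant regulator on a Hilbert space with error $O(t^{-\alpha})$.
3. For every $r$, we realize each number in $[1,1+1/r]$ as the optimal exponent of a system with one affine parameter. Hence neither general bound can be improved.

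*Notations*: We write $\partial=\mathrm d/\mathrm dt$ and $\langle k\rangle=1+|k|$. The relation $f\lesssim g$ means that $f$ is at most a constant times $g$. The constant may depend on the system and the regulator, but not on time, $\mu$ or a running index. The letter $c$ denotes such a positive constant. On system matrices, the subscript $0$ means $\mu=0$.

*Abbreviations*: IM means internal model, and FLP means finite linear parameterization.

## 2 Problem Formulation

Consider
$$
\dot w=S(t)w,\qquad \dot x=A(t,\mu)x+B(t,\mu)u+P(t,\mu)w,\qquad e=C(t,\mu)x+Q(t,\mu)w, \tag{1}
$$
with $x\in\mathbb R^n$, scalar $u$ and $e$, and $\mu\in\mathcal P=\{\|\mu\|_\infty\le\phi_\mu\}$. All coefficients are smooth in $(t,\mu)$ and $2\pi$-periodic in $t$. We use the periodic versions of the assumptions in [4].

**Assumption 1.** The transition matrix $\Phi_S(t,s)$ is bounded on $\mathbb R^2$.

**Assumption 2.** After a smooth periodic change of coordinates, the plant is in Byrnes–Isidori form with relative degree $r\ge1$. Its high-frequency gain $b(t,\mu)$ does not vanish. We take $b>0$.

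**Assumption 3.** The zero dynamics $A_\eta(t,\mu)$ are exponentially stable, uniformly on $\mathcal P$.

The regulator equations $\dot\Pi+\Pi S=A\Pi+BR+P$ and $C\Pi+Q=0$ then have a unique periodic solution $\{\Pi,R\}$, and it is smooth [4, Thm. 3.1, Rem. 3.2]. The deviation $\tilde x=x-\Pi w=\operatorname{col}(e,\dots,e^{(r-1)},\eta)$ satisfies $\dot{\tilde x}=A\tilde x+B(u-v)$, that is,
$$
e^{(r)}=a^T(t,\mu)\tilde x+b(t,\mu)(u-v),\qquad \dot\eta=A_\eta\eta+\beta e,\qquad v=R(t,\mu)w. \tag{2}
$$

Let $\mathcal V$ be the complex span of all the error-zeroing inputs $v$, over all $\mu$ and $w$. A bar over a function space denotes its uniform closure. By Assumption 1, $\Phi_S(2\pi,0)$ is diagonalizable, with eigenvalues $e^{2\pi\mathrm i\vartheta}$ for $\vartheta$ in a finite set $\Theta\subset[0,1)$. Hence
$$
\mathcal V=\bigoplus_{\vartheta\in\Theta}\mathcal V_\vartheta,\qquad v(t+2\pi)=e^{2\pi\mathrm i\vartheta}v(t)\quad\text{for }v\in\mathcal V_\vartheta .
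$$
In the periodic case, FLP means that $\{R(\cdot,\mu):\mu\in\mathcal P\}$ spans a finite-dimensional space. Equivalently, $\dim\mathcal V<\infty$.

A *regulator* is a system on a Banach space $Z$ of the form
$$
\xi(t)=\Phi_F(t,t_0)\xi(t_0)+\int_{t_0}^t\Phi_F(t,s)G(s)e(s)\,\mathrm ds,\qquad u(t)=H(t)\xi(t),\qquad t\ge t_0\ge0. \tag{3}
$$
Here $\Phi_F$ is a strongly continuous evolution family, and $G:[0,\infty)\to Z$ and $H:[0,\infty)\to Z^*$ are continuous and bounded. None of them depends on $\mu$, and none needs to be periodic.

**Problem 1 (Robust Regulation).** Find a regulator such that, for every $\mu\in\mathcal P$:

(i) the evolution family of the unforced closed loop is bounded on $t\ge s\ge0$;

(ii) all closed-loop trajectories are bounded and satisfy $e(t)\to0$.

Condition (i) is weaker than the uniform asymptotic stability required in [4].

**Definition 2.1.** The *error envelope* of a regulator is
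$$
\varepsilon(\tau)=\sup\big\{|e(t)|:\ t_0\ge0,\ t\ge t_0+\tau,\ \mu\in\mathcal P,\ |x(t_0)|+|w(t_0)|\le1,\ \xi(t_0)=0\big\}.
$$
Let $\varepsilon_0\le\varepsilon$ be the same supremum restricted to $\mu=0$ and $w=0$. The *optimal exponent* of (1) is
$$
\alpha^*=\sup\{\alpha\ge0:\ \text{some regulator solves Problem 1 with }\varepsilon(\tau)=O(\tau^{-\alpha})\}.
$$

The function $\varepsilon_0$ is nonincreasing, and it is bounded under (i). Our lower bounds on the error hold already for $\varepsilon_0$, while our constructions control $\varepsilon$.

## 3 Kernel Representation of Exact Regulation

The first step replaces the regulator by a scalar kernel, which is a limit of nominal impulse responses.

**Lemma 3.1 (Annihilating Kernel).** With Assumptions 1–3, suppose a regulator solves Problem 1 and $\varepsilon_0\in L^1(0,\infty)$. Then there is a function $g$ on $\{(t,s)\in\mathbb R^2:t\ge s\}$ with the following properties.

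- (K1) For $j\le r-1$, the derivative $\partial_s^jg$ is Lipschitz and $|\partial_s^jg(t,s)|\lesssim\varepsilon_0(t-s)$.
- (K2) $\partial_s^jg(t,t)=0$ for $j<r-1$, and $\partial_s^{r-1}g(t,t)=(-1)^{r-1}$.
- (K3) For $j,l\le r$, the weak derivative $\partial_t^l\partial_s^jg$ is bounded on $\{t>s\}$.
- (K4) $\int_{-\infty}^tg(t,s)b_0(s)v(s)\,\mathrm ds=0$ for all $t\in\mathbb R$ and $v\in\overline{\mathcal V}$.

*Proof.* See Appendix A.1.

Let $J=(\partial+1)^{-1}$, so that $(Jf)(t)=\int_{-\infty}^te^{-(t-s)}f(s)\,\mathrm ds$. Put $\varepsilon_m=\varepsilon_0(m)+e^{-m}$ for $m\ge1$.

**Lemma 3.2 (Periodic Form).** Under the same hypotheses, fix $\vartheta\in\Theta$. There are functions $W_0,W_1,\dots$ on $(\mathbb R/2\pi\mathbb Z)^2$ such that $W_0$ is Lipschitz and
$$
\|W_m\|_\infty\lesssim\varepsilon_m,\qquad \|\partial_t^l\partial_s^jW_m\|_\infty\lesssim1\qquad(m\ge1,\ l\le r,\ j\le1). \tag{4}
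$$
Moreover, for every $v\in\overline{\mathcal V_\vartheta}$, the function $f=J^{r-1}(b_0v)$ satisfies
$$
e^{-\mathrm i\vartheta t}(Jf)(t)+\sum_{m\ge0}\int_0^{2\pi}W_m(t,s)e^{-\mathrm i\vartheta s}f(s)\,\mathrm ds=0. \tag{5}
$$

*Proof.* See Appendix A.2.

**Remark 3.1.** The kernel $W_m$ describes the memory of the loop at a lag of about $m$ periods. Fast decay makes it small, and strict properness makes it smooth. Interpolation between these two bounds produces the exponent $1+1/r$.

## 4 Limits on the Decay Rate

### 4.1 Fast Decay Forces Finite Linear Parameterization

**Theorem 4.1.** With Assumptions 1–3, suppose a regulator solves Problem 1 and
$$
\int_0^\infty\varepsilon_0(\tau)^{r/(r+1)}\,\mathrm d\tau<\infty .
$$
Then FLP holds. In particular, $\alpha^*\le1+1/r$ whenever FLP fails.

*Proof.* See Appendix A.3.

**Remark 4.1.** It is left open in [4, Rem. 4.2] whether a regulator driven by its vanishing error can circumvent FLP. For periodic plants it cannot do so with an exponentially stable loop, even if the regulator (3) is nonperiodic and infinite-dimensional.

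### 4.2 Uncertain High-Frequency Gain

**Theorem 4.2.** With Assumptions 1–3, suppose $\{R(\cdot,\mu):\mu\in\mathcal P\}$ contains
$$
R_0(t)\,(1+\bar\mu E(t))^{-q} \tag{6}
$$
for all $\bar\mu$ in a nondegenerate interval containing $0$. Here $q\ge1$ is an integer, $E$ is real, smooth and $2\pi$-periodic, and $R_0\dot E\not\equiv0$. Then every regulator solving Problem 1 has $\int_0^\infty\varepsilon_0=\infty$. In particular, $\alpha^*\le1$.

*Proof.* See Appendix A.4.

**Remark 4.2.** If only $b=b_0(1+\bar\mu E)$ is uncertain, then (6) holds with $q=1$. The theorem therefore covers every periodic instance of [4, Lem. 4.1].

## 5 Robust Regulator Design

We combine high-gain feedback with a bank of oscillators. This architecture and its analysis by passivity follow the ideas of [9, 10]. What is needed here is a uniform error estimate whose exponent matches Theorem 4.2.

Let $\Omega=\Theta+\mathbb Z$, which is symmetric about $0$. For $\kappa\ge1$, $0<\delta<1$, $\lambda>0$ and an integer $m\ge2r+2$, define
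$$
L(s)=(s+1)^{r-1},\qquad D(s)=(s+\kappa)L(s),\qquad \lambda_\omega=\lambda\langle\omega\rangle^{-m}.
$$
The regulator is
$$
(1+\delta\partial)^r\varphi=e,\qquad \dot\xi_\omega=\mathrm i\omega\xi_\omega+\sqrt{\lambda_\omega}\,D(\mathrm i\omega)e,\qquad u=-\kappa L(\partial)\varphi-\sum_{\omega\in\Omega}\sqrt{\lambda_\omega}\,\xi_\omega . \tag{7}
$$
Its state consists of $\varphi,\dots,\varphi^{(r-1)}$ and a conjugate-symmetric sequence in $\ell^2(\Omega)$. Since $\sum\lambda_\omega\langle\omega\rangle^{2r}<\infty$, it has the form (3).

**Theorem 5.1.** With Assumptions 1–3, for each $m\ge2r+2$ there are $\kappa,\delta,\lambda$ such that (7) solves Problem 1 and
$$
\varepsilon(\tau)=O(\tau^{-1+r/m}).
$$
In addition, every unforced closed-loop trajectory tends to zero in norm.

*Proof.* See Appendix A.5.

**Corollary 5.1 (Gap in the Exponents).** With Assumptions 1–3, exactly one of the following holds.

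(i) FLP holds, a finite-dimensional regulator achieves exponential decay, and $\alpha^*=\infty$.

(ii) FLP fails, and $1\le\alpha^*\le1+1/r$.

*Proof.* Case (ii) follows from Theorems 4.1 and 5.1.

Case (i) is known. By [4, Props. B.1, B.2], which extend [3], a marginally stable, uniformly completely observable exact IM can be embedded in a finite-dimensional regulator that makes the loop uniformly asymptotically stable on $\mathcal P$. The error then decays exponentially. To obtain such an IM, take $\{0,\Gamma\}$, where the row $\Gamma$ is a real basis of $\mathcal V$. Its Gramian is positive definite on some finite interval. Translation by $2\pi$ acts on $\mathcal V$ with bounded positive and negative powers, so the observability is uniform. ∎

## 6 Illustrative Examples

**Example 1.** The motivating example of [4] is
$$
\dot x=u,\qquad \dot w=0,\qquad e=(2+\sin t+\mu)x+w,\qquad |\mu|\le\tfrac12 .
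$$
Here $R=\cos t/(2+\sin t+\mu)^2$, which is (6) with $q=2$ and $E=1/(2+\sin t)$. Theorems 4.2 and 5.1 give $\alpha^*=1$.

**Example 2.** Fix $r\ge1$ and $\gamma\in[0,1]$. For $j\ge1$ let $K_j=4^j$, and put
$$
\mathcal B_j=\{k\in\mathbb Z:|k-K_j|\le K_j^\gamma/2\},\qquad \mathcal B=\bigcup_{j\ge1}(\mathcal B_j\cup-\mathcal B_j).
$$
Consider
$$
(\partial+1)^re=u+x_\eta,\qquad \dot x_\eta=(\mu-2)x_\eta+w\sum_{k\in\mathcal B}e^{-|k|}e^{\mathrm ikt},\qquad \dot w=0,\qquad|\mu|\le1. \tag{8}
$$
This system is analytic and satisfies Assumptions 1–3. Its only uncertainty is a constant affine perturbation of scalar zero dynamics, as in [4, Lem. 4.2].

**Theorem 6.1.** System (8) has
$$
\alpha^*=\frac{r+1}{r+\gamma}.
$$
Consequently, for each $r$, the optimal exponents of systems satisfying Assumptions 1–3 form exactly the set $[1,1+1/r]\cup\{\infty\}$.

*Proof.* See Appendix A.6.

**Remark 6.1.** Some restriction such as the boundedness of $G$ and $H$ is necessary. In (8), the law $u(t)=-[(\partial+1)^re-u](t-2\pi)$ gives exponential convergence, but it differentiates the measured error $r$ times.

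## 7 Conclusion and Future Work

For periodic minimum-phase plants, infinite-dimensional linear regulators always restore exact robust regulation. Within the class (3), however, dimension explosion limits the uniform decay exponent to the interval $[1,1+1/r]$, and every value in it occurs. FLP is thus the boundary for fast regulation in any dimension.

We have not determined whether a finite $\alpha^*$ is attained. Nonperiodic plants, and rates for a single known initial time, are also not covered.

## Appendix A Proofs of the Main Results

### A.1 Proof of Lemma 3.1

*Regularity.* Consider the unforced nominal loop started at time $s\ge0$. For $1\le j\le n$, let $h_j(t,s)$ be the error when $x(s)$ is the $j$th unit vector and $\xi(s)=0$. Put $h=(h_1,\dots,h_n)$. Let $h_0(t,s)$ be the error from the initial state $(0,G(s))$.

By definition, $|h_j|\le\varepsilon_0(t-s)$ for $j\ge1$. By condition (i) and (2), the first $r$ derivatives in $t$ of $h_0,\dots,h_n$ are continuous and bounded, as are the functions themselves.

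The state $(x_0,0)$ at time $s$ becomes $(x_0,0)+\tau\,(A_0(s)x_0,G(s)Cx_0)+o(\tau)$ at time $s+\tau$. The evolution property gives a continuous right derivative in $s$, and hence
$$
\partial_sh=-hA_0(s)-h_0C .
$$
In Byrnes–Isidori form this reads $\partial_sh_j=-h_{j-1}-a_j(s,0)h_r$ for $2\le j\le r$.

By induction, for $j\le r-1$, the derivative $\partial_s^jh_r$ equals $(-1)^jh_{r-j}$ plus a combination of $h_{r-j+1},\dots,h_r$. Likewise, $\partial_s^rh_r$ is a combination of $h_0,\dots,h_n$. All the coefficients are smooth periodic functions of $s$. Since $h(t,t)=C$, the function $h_r$ satisfies (K1)–(K3) on $t\ge s\ge0$.

*Annihilation.* Fix any $\mu$ and $w$, and take a trajectory with $\xi(0)=0$. By (ii), $u$ and $e^{(r)}$ are bounded and $e\to0$. The Landau–Kolmogorov inequality gives $e^{(j)}\to0$ for $j<r$. Assumption 3 then gives $\tilde x\to0$. Write
$$
\dot{\tilde x}=A_0\tilde x+B_0u-B_0v+f,\qquad f=(A-A_0)\tilde x+(B-B_0)(u-v).
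$$
The function $f$ is bounded. By (2), $f=\dot f_1+f_2$, where $f_1=(B-B_0)\tilde x_r/b$ and $f_2$ both tend to zero. Variation of constants in the nominal loop gives
$$
e(t)=h(t,0)\tilde x(0)+\int_0^th(t,s)\big(f(s)-B_0(s)v(s)\big)\,\mathrm ds .
$$

Fix $T>0$. The integral of $hf$ over $[0,t-T]$ is $O(\int_T^\infty\varepsilon_0)$. Its integral over $[t-T,t]$ tends to zero, by integration by parts and the boundedness of $h$ and $\partial_sh$. As $T$ is arbitrary,
$$
\int_0^th_r(t,s)b_0(s)v(s)\,\mathrm ds\to0. \tag{A.1}
$$
By linearity, this holds for all $v\in\mathcal V$.

By the Arzelà–Ascoli theorem, a subsequence of $h_r(t+2\pi k,s+2\pi k)$ converges locally uniformly as $k\to\infty$, together with its first $r-1$ derivatives in $s$. The limit $g$ inherits (K1)–(K3).

Translation by $2\pi k$ multiplies $v\in\mathcal V_\vartheta$ by a number of modulus one. So (A.1) and dominated convergence give (K4) on $\mathcal V_\vartheta$. It extends to $\overline{\mathcal V}$ by linearity and (K1). ∎

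### A.2 Proof of Lemma 3.2

Define
$$
\varrho(t,s)=(1-\partial_s)^{r-1}g(t,s)-e^{-(t-s)}\quad(t\ge s),\qquad \varrho(t,s)=0\quad(t<s).
$$
By (K2), $\varrho$ vanishes on the diagonal, so it is Lipschitz on $\mathbb R^2$.

Insert $b_0v=(\partial+1)^{r-1}f$ in (K4) and integrate by parts $r-1$ times. The boundary terms vanish by (K1) and (K2), and we obtain
$$
(Jf)(t)+\int_{\mathbb R}\varrho(t,s)f(s)\,\mathrm ds=0. \tag{A.2}
$$

Choose $\chi\in C_c^\infty(-2\pi,2\pi)$ with $\sum_k\chi(t+2\pi k)=1$. Set
$$
\varrho_m=\chi(t)\chi(s+2\pi(m+2))\varrho\quad(m\ge1),\qquad \varrho_0=\chi(t)\varrho-\sum_{m\ge1}\varrho_m .
$$
Then $\varrho_0$ is Lipschitz with compact support. For $m\ge1$, $\varrho_m$ is supported in a square of side $4\pi$ on which $t-s\ge2\pi m$.

Let $W_m$ be the sum of the translates of $e^{-\mathrm i\vartheta(t-s)}\varrho_m(t,s)$ by $(2\pi\mathbb Z)^2$. Properties (K1) and (K3) give (4). Multiplying (A.2) by $\chi(t)e^{-\mathrm i\vartheta t}$ and summing over the translates of $t$ gives (5). ∎

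### A.3 Proof of Theorem 4.1

Put $p=r/(r+1)$, so that $r(1-p)=p$. Since $\varepsilon_0$ is bounded and $p<1$, we have $\varepsilon_0\in L^1$. Hence Lemma 3.2 applies.

Fix $\vartheta$ and expand $W_m=\sum_{k,l}W_m^{kl}e^{\mathrm i(kt-ls)}$. For $m\ge1$, Hölder's inequality, Parseval's identity and (4) give
$$
\sum_{k,l}\langle k\rangle^{2p}\langle l\rangle^{2-2p}|W_m^{kl}|^2
\le\Big(\sum_{k,l}|W_m^{kl}|^2\Big)^{p}\Big(\sum_{k,l}\langle k\rangle^{2r}\langle l\rangle^2|W_m^{kl}|^2\Big)^{1-p}
\lesssim\varepsilon_m^{2p}.
$$
For $m=0$ the left side is finite, because $W_0$ is Lipschitz and $\langle k\rangle^p\langle l\rangle^{1-p}\le\langle k\rangle+\langle l\rangle$. Therefore the matrix
$$
\mathcal K_{kl}=2\pi\langle k\rangle^p\,\frac{1+\mathrm i(l+\vartheta)}{\langle l\rangle^p}\sum_{m\ge0}W_m^{kl}
$$
is Hilbert–Schmidt, with $\|\mathcal K\|_{\rm HS}\lesssim1+\sum_{m\ge1}\varepsilon_m^p<\infty$.

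For $v\in\mathcal V_\vartheta$, write $J^r(b_0v)=\sum_ky_ke^{\mathrm i(k+\vartheta)t}$. The sequence $(\langle k\rangle^py_k)$ lies in $\ell^2$ and determines $v$. By (5), it belongs to $\ker(I+\mathcal K)$. Thus
$$
\dim\mathcal V_\vartheta\le\dim\ker(I+\mathcal K)\le\|\mathcal K\|_{\rm HS}^2<\infty .
$$
Since $\Theta$ is finite, FLP holds. The last assertion follows because $\alpha>1+1/r$ implies $\alpha p>1$. ∎

### A.4 Proof of Theorem 4.2

Suppose $\varepsilon_0\in L^1$, and take $g$ from Lemma 3.1. Choose a Floquet solution $w$ such that $v_0=R_0w$ satisfies $v_0\dot E\not\equiv0$.

Finite differences of (6) at $\bar\mu=0$ show that $v_0E^j\in\overline{\mathcal V}$ for all $j\ge0$. By the Weierstrass theorem, $v_0\psi(E)\in\overline{\mathcal V}$ for every continuous $\psi$.

The image of $\{v_0\dot E\ne0\}$ under $E$ contains an interval. By Sard's theorem, $E$ has a regular value $y_*$ with a preimage $t_*$ at which $v_0\ne0$. For $y$ near $y_*$, the set $E^{-1}(y)$ consists of smooth branches $t_k(y)$, $k\in\mathbb Z$, with $t_k'\ne0$. There are finitely many branches modulo $2\pi$. Number them so that $t_0(y_*)=t_*$, and put
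$$
M_k(y)=(b_0v_0)(t_k(y))\,|t_k'(y)|.
$$

Fix $t\notin E^{-1}(y_*)$. Apply (K4) to $v_0\psi(E)$, for all $\psi$ supported close to $y_*$, and change variables. This gives
$$
\sum_{k:\,t_k(y_*)<t}M_k(y)\,g(t,t_k(y))=0\qquad\text{for }y\text{ near }y_* .
$$
By (K1) and the monotonicity and integrability of $\varepsilon_0$, we may differentiate termwise $r-1$ times at $y_*$. We obtain
$$
\sum_{k:\,t_k(y_*)<t}\ \sum_{j=0}^{r-1}M_{kj}\,\partial_s^jg(t,t_k(y_*))=0 .
$$
The numbers $M_{kj}$ are bounded and independent of $t$, and $M_{0,r-1}=M_0(y_*)t_0'(y_*)^{r-1}\ne0$.

Subtract the limits as $t\downarrow t_*$ and $t\uparrow t_*$. By (K1) and dominated convergence, only the terms with $k=0$ remain. By (K2), they give $(-1)^{r-1}M_{0,r-1}=0$, a contradiction. ∎

### A.5 Proof of Theorem 5.1

*Step 1: coordinates.* Write $v=\sum_{\omega\in\Omega}v_\omega e^{\mathrm i\omega t}$. Smoothness gives $|v_\omega|\lesssim\lambda_\omega|w(t_0)|$. Define
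$$
q_\omega(s)=\frac{D(s)-D(\mathrm i\omega)}{s-\mathrm i\omega},\qquad q=\sum_\omega\lambda_\omega q_\omega .
$$
Each $q_\omega$ is a polynomial of degree $r-1$ with coefficients $O(\langle\omega\rangle^{r-1})$. The gain $\lambda$ is chosen last, and always so small that the coefficients of $q$ have modulus at most $1$. Put
$$
z=D(\partial)e,\qquad \nu=u-v+\kappa L(\partial)\varphi-q(\partial)e,\qquad
\zeta_\omega=\xi_\omega+\frac{v_\omega e^{\mathrm i\omega t}}{\sqrt{\lambda_\omega}}+\sqrt{\lambda_\omega}\,q_\omega(\partial)e .
$$
With $X=\operatorname{col}(\tilde x,\varphi,\dots,\varphi^{(r-1)})$, equations (2) and (7) become
$$
\dot X=\mathbf A(t,\mu)X+\mathbf Bz,\qquad \nu=z/b+\mathbf C(t,\mu)X, \tag{A.3}
$$
$$
\dot\zeta_\omega=\mathrm i\omega\zeta_\omega+\sqrt{\lambda_\omega}\,z,\qquad \nu=-\sum_\omega\sqrt{\lambda_\omega}\,\zeta_\omega . \tag{A.4}
$$
System (A.3) is periodic. It is uniformly exponentially stable, being the cascade of $D(\partial)e=z$ with the zero dynamics and the filter.

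*Step 2: strict passivity of (A.3).* In this step, $c_1$ and $C_1,\dots,C_4$ denote positive constants independent of $\kappa,\delta,\lambda$.

Let $\theta=L(\partial)e$, so that $z=\dot\theta+\kappa\theta$. The state $\bar x=\operatorname{col}(e,\dots,e^{(r-2)},\eta)$ obeys a uniformly exponentially stable system with input $\theta$. Hence there is a periodic, uniformly positive definite quadratic form $V_1$ in $\bar x$ with
$$
\dot V_1\le-|\bar x|^2+C_1\theta^2 .
$$

For $0\le j\le r$, set $\psi_j=\big[(1+\delta\partial)^{r-j}L(\partial)\varphi-\theta\big]/\delta$. Then $\psi_0=0$ and
$$
\delta\dot\psi_j=\psi_{j-1}-\psi_j-\dot\theta\qquad(1\le j\le r).
$$
Put $\psi=(\psi_1,\dots,\psi_r)$. Since $L(s)$ and $(1+\delta s)^r$ are coprime, polynomial division shows that $(\bar x,\theta,\psi)$ are linear coordinates for $X$. For a constant matrix $P_2>0$, the form $V_2=\delta\psi^TP_2\psi$ satisfies
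$$
\dot V_2\le-|\psi|^2+C_2\dot\theta^2 .
$$

By (2),
$$
\nu=\dot\theta/b+\kappa\theta+\kappa\delta\psi_r+\ell,\qquad|\ell|\le C_3(|\bar x|+|\theta|).
$$
Let $V_0=\kappa(1+1/b)\theta^2/2$. Its derivative cancels the cross term in $(\dot\theta+\kappa\theta)(\dot\theta/b+\kappa\theta)$. Young's inequality then gives
$$
z\nu-\dot V_0\ge c_1(\dot\theta^2+\kappa^2\theta^2)-C_4\big(\kappa\theta^2+|\bar x|^2+\kappa^2\delta^2|\psi|^2\big).
$$
Put $V=V_0+2C_4V_1+2C_4\kappa^2\delta^2V_2$. Choose $\kappa$ large, and then $\delta$ so that $\kappa\delta$ is small. Along (A.3), for every input $z$,
$$
\dot V\le z\nu-c(|X|^2+z^2). \tag{A.5}
$$
The form $V$ is periodic and uniformly comparable to $|X|^2$. Neither $V$ nor $c$ depends on $\lambda$.

*Step 3: stability.* By (A.4) and (A.5),
$$
\partial\big(V+\tfrac12\|\zeta\|^2\big)\le-c(|X|^2+z^2).
$$
This proves uniform stability and boundedness. Also $X\in L^2$ and $\dot X$ is bounded, so $X\to0$. Hence Problem 1 is solved.

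For convergence in norm, consider the complexified monodromy operator, which is power bounded. By (A.4), it is a compact perturbation of $\operatorname{diag}(0,(e^{2\pi\mathrm i\omega})_\omega)$. The latter has finite spectrum, so the monodromy operator has countable spectrum.

An eigenvector with a unimodular eigenvalue conserves the energy. Then $X=z=\nu=0$, and (A.4) forces $\zeta=0$. So there is no such eigenvalue. On a Hilbert space, the powers of a power-bounded operator with countable spectrum and no unimodular eigenvalue tend strongly to zero [11].

*Step 4: frequency-domain equation.* Shift time so that $t_0=0$. This changes only the phase of the coefficients, and all estimates below are uniform in that phase. For the initial states in Definition 2.1,
$$
|X(0)|\lesssim1,\qquad \zeta_\omega(0)=\sqrt{\lambda_\omega}\,c_\omega,\qquad |c_\omega|\lesssim\langle\omega\rangle^{r-1}.
$$

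Let a hat denote the Laplace transform, and put $\mathbf z(s)=(\hat z(s+\mathrm ik))_{k\in\mathbb Z}$ for $\operatorname{Re}s>0$. Up to a factor $2\pi$, these are the Fourier coefficients of the periodization of $e^{-st}z(t)$. Thus $\mathbf z(s)\in\ell^2$. Define $\boldsymbol\nu(s)$ in the same way.

Periodizing (A.3) gives $\boldsymbol\nu=\mathcal N\mathbf z+\mathbf n$. Here $\mathbf n$ comes from the free response. The harmonic transfer operator $\mathcal N(s)$ [12] is the Fourier matrix of the following map on $2\pi$-periodic $L^2$ functions:
$$
y\mapsto \frac{y(t)}{b(t)}+\int_0^\infty\mathbf C(t)\Phi_{\mathbf A}(t,t-\tau)\mathbf B\,e^{-s\tau}y(t-\tau)\,\mathrm d\tau .
$$
Both $\mathcal N$ and $\mathbf n$ are bounded and analytic on a half-plane $\operatorname{Re}s>-c$.

For imaginary $s$, apply (A.5) to the real and imaginary parts of the steady response to $e^{st}y(t)$. Adding the two inequalities and integrating over a period gives $\operatorname{Re}\mathcal N(s)\ge cI$. By Cauchy's estimate there are $c_2>0$ and $d\in(0,\tfrac14]$, independent of $\lambda$, such that
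$$
\operatorname{Re}\mathcal N(s)\ge3c_2I\qquad\text{on }|\operatorname{Re}s|\le2d .
$$
Decrease $d$ so that distinct points of $\Omega$ are at least $4d$ apart. Now fix $\lambda$ with $\sum_\omega\lambda_\omega\le c_2d$.

By (A.4), for every $k$,
$$
(\mathcal N(s)\mathbf z)_k+\sum_\omega\frac{\lambda_\omega(\mathbf z_k+c_\omega)}{s+\mathrm ik-\mathrm i\omega}=-\mathbf n_k(s). \tag{A.6}
$$
Consider the terms whose denominators have modulus at least $d$. Their $\mathbf z_k$ parts perturb $\mathcal N$ by at most $c_2$ in norm. Their $c_\omega$ parts form a bounded vector in $\ell^2$, by Minkowski's inequality and $\sum\lambda_\omega|c_\omega|<\infty$. Therefore $\mathbf z$ continues analytically and boundedly to the part of the strip where $\operatorname{dist}(s,\mathrm i\Omega)\ge d$.

*Step 5: behavior near $\mathrm i\Omega$.* Let $s=\mathrm i\omega_0+\sigma$, with $\omega_0\in\Omega$ and $0<|\sigma|\le2d$. Put $\Lambda=\operatorname{diag}(\lambda_{\omega_0+k})$ and $\mathbf c=(c_{\omega_0+k})$. Separating the terms $\omega=\omega_0+k$ in (A.6) gives
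$$
(\tilde{\mathcal N}+\Lambda/\sigma)\,\mathbf z=\tilde{\mathbf n}-\Lambda\mathbf c/\sigma .
$$
Here $\tilde{\mathcal N}$ and $\tilde{\mathbf n}$ are bounded and analytic, and $\operatorname{Re}\tilde{\mathcal N}\ge2c_2I$.

Choose $\phi\in(0,\pi/2)$ so small that $\operatorname{Re}(e^{\pm\mathrm i\phi}\tilde{\mathcal N})\ge c_2I$. If $|\arg\sigma|\le\pi/2+\phi$, then one of the numbers $e^{\pm\mathrm i\phi}/\sigma$ has nonnegative real part. In this sector, therefore, $\|(\tilde{\mathcal N}+\Lambda/\sigma)^{-1}\|\le1/c_2$, and $\mathbf z$ continues analytically.

Let $\mathbf c'$ retain the finitely many entries of $\mathbf c$ with $\lambda_{\omega_0+k}\ge|\sigma|$. Then
$$
(\tilde{\mathcal N}+\Lambda/\sigma)(\mathbf z+\mathbf c')=\tilde{\mathbf n}+\tilde{\mathcal N}\mathbf c'-\Lambda(\mathbf c-\mathbf c')/\sigma .
$$
Consequently,
$$
\|\mathbf z\|\lesssim1+\Big(\sum_\omega\min\{1,\lambda_\omega/|\sigma|\}^2\langle\omega\rangle^{2r-2}\Big)^{1/2}\lesssim|\sigma|^{-r/m}. \tag{A.7}
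$$

*Step 6: inversion.* Since $D(\partial)e=z$, the error equals an exponentially decaying term plus
$$
\frac1{2\pi\mathrm i}\int_d^{d+\mathrm i}\ \sum_k\frac{e^{(s+\mathrm ik)t}\,\mathbf z_k(s)}{D(s+\mathrm ik)}\,\mathrm ds .
$$
The integrand has period $\mathrm i$ in $s$. By the Cauchy–Schwarz inequality, it is $O(e^{t\operatorname{Re}s}\|\mathbf z(s)\|)$ on the strip.

Move the path to one period of the following contour. At each point of $\mathrm i\Omega$, take the two segments $\sigma=\rho e^{\pm\mathrm i(\pi/2+\phi)}$ with $0<\rho\le d$. Join neighboring segments vertically along $\operatorname{Re}s=-d\sin\phi$. Small arcs around $\mathrm i\Omega$ contribute nothing in the limit, by (A.7) and $r<m$. Hence, for $t\ge1$,
$$
|e(t)|\lesssim e^{-ct}+\int_0^de^{-\rho t\sin\phi}\rho^{-r/m}\,\mathrm d\rho\lesssim t^{-1+r/m}.\qquad∎
$$

### A.6 Proof of Theorem 6.1

*Step 1: the error-zeroing inputs.* For (8),
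$$
R(t,\mu)=-\sum_{k\in\mathcal B}\frac{e^{-|k|}e^{\mathrm ikt}}{\mathrm ik+2-\mu}.
$$
Take a bounded functional on the continuous periodic functions that annihilates $\mathcal V$. Applied to $R(\cdot,\mu)$, it gives a meromorphic function of $\mu$ that vanishes on $[-1,1]$. All its residues therefore vanish. By the Hahn–Banach theorem, $e^{\mathrm ikt}\in\overline{\mathcal V}$ for every $k\in\mathcal B$. In particular, FLP fails.

*Step 2: no larger exponent is possible.* For $\gamma=0$, this is Theorem 4.1. Let $\gamma>0$, and suppose a regulator solves Problem 1 with $\varepsilon(\tau)=O(\tau^{-\alpha})$ for some $\alpha>1$.

With $K=K_j$ and $M=\lfloor K^\gamma/2\rfloor$, take the modulated Fejér kernel
$$
f(t)=e^{\mathrm iKt}\sum_{|k|\le M}\Big(1-\frac{|k|}{M+1}\Big)e^{\mathrm ikt}.
$$
Its $L^1(0,2\pi)$ norm is $2\pi$, and its spectrum is $\mathcal B_j\subset[K/2,3K/2]$. Since $b_0=1$, Step 1 shows that $f$ satisfies (5) with $\vartheta=0$.

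The mean-zero periodic primitives of $f$ satisfy $\|\partial^{-l}f\|_1\lesssim K^{-l}$ for $1\le l\le r$. Indeed, $\partial^{-l}f$ is the convolution of $f$ with $K^{1-l}\psi_l(Kt)$, where $\psi_l$ is a fixed Schwartz function whose Fourier transform equals $(\mathrm i\omega)^{-l}$ on $[1/2,3/2]$.

Pair (5) with the complex conjugate $\bar f$. In terms of the Fourier coefficients $f_k$, the first term satisfies
$$
\Big|\operatorname{Im}\int_0^{2\pi}\bar f\,Jf\Big|=2\pi\sum_k\frac{k|f_k|^2}{1+k^2}\gtrsim K^{\gamma-1}.
$$
The term with $W_0$ is $O(K^{-1})$, by one integration by parts. For $m\ge1$, the term with $W_m$ is $O(m^{-\alpha})$ by (4). It is also $O(K^{-r-1})$, after $r$ integrations by parts in $t$ and one in $s$. Thus
$$
K^{\gamma-1}\lesssim K^{-1}+\sum_{m\ge1}\min\{m^{-\alpha},K^{-r-1}\}\lesssim K^{-1}+K^{-(r+1)(1-1/\alpha)}.
$$
Letting $j\to\infty$ gives $(r+1)(1-1/\alpha)\le1-\gamma$, that is, $\alpha\le(r+1)/(r+\gamma)$. Since this bound is at least $1$, it also bounds $\alpha^*$.

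*Step 3: construction.* We use the plant-copy structure of internal model control [13]. Put $D_1(s)=(s+1)^r$. For $\pm k\in\mathcal B_j$, set
$$
\lambda_k=\lambda j^{-2}K_j^{-r-\gamma},\qquad s_k=\mathrm ik-\lambda_k .
$$
Since $|\mathcal B_j|\le2K_j^\gamma$, we can choose $\lambda>0$ with $\sum_k\lambda_k|D_1(\mathrm ik)|\le1/4$. Consider the linear system
$$
\sum_{k\in\mathcal B}\frac{\lambda_kD_1(\mathrm ik)}{D_1(\mathrm il)(\mathrm il-s_k)}\,\theta_k=1,\qquad l\in\mathcal B. \tag{A.8}
$$
Its diagonal entries equal $1$, and its off-diagonal absolute row sums are at most $1/4$. It has a unique bounded solution, which satisfies $|\theta_k|\le2$ and $\theta_{-k}=\bar\theta_k$.

Let $G_k=(\lambda_k|D_1(\mathrm ik)|)^{1/2}$ and $H_k=\theta_k\lambda_kD_1(\mathrm ik)/G_k$. Both sequences lie in $\ell^2$. Define the regulator by
$$
D_1(\partial)e_{\rm c}=u,\qquad \dot\xi_k=s_k\xi_k+G_k(e-e_{\rm c}),\qquad u=-\sum_{k\in\mathcal B}H_k\xi_k .
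$$

The signal $y=e-e_{\rm c}$ satisfies $D_1(\partial)y=x_\eta$, so the unforced loop is a cascade. An exponentially stable system drives the strongly stable contraction semigroup of $\xi$, which in turn drives an exponentially stable system. The loop is therefore uniformly stable, and its trajectories tend to zero.

Let $|w|\le1$. The periodic response of $y$ is $\sum_{l\in\mathcal B}y_le^{\mathrm ilt}$ with $|y_l|\le e^{-|l|}$. The corresponding regulator state is
$$
\xi_k^*(t)=G_k\sum_{l\in\mathcal B}\frac{y_le^{\mathrm ilt}}{\mathrm il-s_k},\qquad |\xi_k^*(t)|\lesssim\frac{G_k}{|k|}.
$$
For this bound, use $|\mathrm il-s_k|\ge|k|/2$ when $|l|\le|k|/2$. The other terms sum to $O(e^{-|k|/2}/\lambda_k)=O(1/|k|)$.

By (A.8), this periodic solution has $e_{\rm c}=-y$, and so $e\equiv0$. Hence Problem 1 is solved.

*Step 4: the rate.* Take an initial state as in Definition 2.1 and put $\tau=t-t_0$. Let tildes denote deviations from the periodic solution. Then $\tilde x_\eta$, $\tilde y$ and $\dot{\tilde y}$ are $O(e^{-3\tau/4})$. Since $\lambda_k\le1/4$, uniformly in $k$,
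$$
\tilde\xi_k=G_k\big(\kappa_ke^{s_k\tau}+O(e^{-3\tau/4})\big),\qquad
\kappa_k=-\frac{\xi_k^*(t_0)}{G_k}+\int_0^\infty e^{-s_k\sigma}\tilde y(t_0+\sigma)\,\mathrm d\sigma .
$$
One integration by parts gives $|\kappa_k|\lesssim1/|k|$. The error satisfies
$$
D_1(\partial)e=\tilde u+\tilde x_\eta=-\sum_k\theta_k\lambda_kD_1(\mathrm ik)\kappa_ke^{s_k\tau}+O(e^{-3\tau/4}).
$$

Divide the $k$th term of the series by $D_1(s_k)$, whose modulus is comparable to $|D_1(\mathrm ik)|$. This gives a particular solution with $r$ bounded derivatives, and the remainder decays exponentially. Using $e^{-x}\lesssim x^{-\alpha}$, we obtain, for any $\alpha>0$,
$$
|e|\lesssim e^{-\tau/2}+\sum_k\frac{\lambda_k}{|k|}e^{-\lambda_k\tau}
\lesssim e^{-\tau/2}+\tau^{-\alpha}\sum_{j\ge1}j^{2\alpha-2}K_j^{(r+\gamma)\alpha-(r+1)} .
$$
The last series converges for every $\alpha<(r+1)/(r+\gamma)$. Together with Step 2, this proves the formula for $\alpha^*$.

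As $\gamma$ ranges over $[0,1]$, the exponent takes every value in $[1,1+1/r]$. Corollary 5.1 excludes all other finite values, and gives $\alpha^*=\infty$ for time-invariant systems. ∎
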